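# TIGHT BOUNDS FOR (MIN,+) TESTS IN THE ACYCLIC RESTRICTED SHORTEST PATH PROBLEM

Claude

*Autonomous unpublished manuscript*

Hassin's approximation schemes for the restricted shortest path problem rest on a test that applies $O(mn/\epsilon)$ additions and minimizations to the transition times, in an order that does not depend on these times. We determine how far such tests can be improved on acyclic graphs with $n$ vertices and $m$ edges, when $m$ and $1/\epsilon$ are fixed positive powers of $n$. If randomization with one-sided error is allowed, the worst-case number of operations is $\min\{(mn)^{4/5}\epsilon^{-6/5},\,n^2/\epsilon\}$, up to a factor $n^{o(1)}$. The lower bound uses no complexity assumption, and it persists when the time limit may also be exceeded by a factor $1+\epsilon$.

## 1. Introduction.

Consider an acyclic directed graph without parallel edges, with $m$ edges and with vertices $1,\dots,n$ in topological order. Every edge $e$ has a length $c_e$ and a time $t_e$, both positive integers. The restricted shortest path problem asks for the least length $OPT$ of a $1$-$n$ path whose time is at most $T$. Let $g(x)$ denote the least time of a $1$-$n$ path whose length is at most $x$.

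Both schemes of Hassin (1992) compare $OPT$ with trial values $V$ by rounding the lengths and running a dynamic program on the times. Lorenz and Raz (2001) and Ergun, Sinha and Zhang (2002) improved the search for $V$, until on acyclic graphs the whole scheme cost as much as one test, $O(mn/\epsilon)$. The factor $n$ in this bound pays for rounding errors that accumulate along a path. We ask how much of it a better recursion can save.

A *program* is a fixed sequence of operations, each taking the sum or the minimum of two operands. An operand is a time $t_e$, a constant in $[0,\infty]$, or an earlier result. The *size* of a program is its number of operations. It may depend in any way on the graph, the lengths, $V$ and $\epsilon$, and its construction is not charged for. It is an *$\epsilon$-test* if its output $F$ satisfies, for all times,

$$g((1+\epsilon)V)\le F(t)\le g(V).\tag{1}$$

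Then $F(t)>T$ implies $OPT>V$, and $F(t)\le T$ implies $OPT\le(1+\epsilon)V$. In a *weak* test the right side of (1) is relaxed to $(1+\epsilon)g(V)$. A *randomized* test is a distribution on programs that all satisfy the left inequality, such that for each $t$ the right inequality holds with probability at least $1/2$. Its size is that of its largest program. Throughout, $\tilde O$ hides powers of $\log n$.

**THEOREM 1.** *Fix $1\le\mu\le2$ and $\alpha>0$. Let $m=\lfloor n^\mu\rfloor$, $\epsilon=n^{-\alpha}$, and*

$$\Phi=\min\{(mn)^{4/5}\epsilon^{-6/5},\ n^2/\epsilon\}.$$

*(a) Every acyclic graph with at most $n$ vertices and $m$ edges has, for all lengths and all $V$, a randomized $\epsilon$-test of size $\tilde O(\Phi)$.*

*(b) For some such graph, lengths and $V$, every randomized weak $\epsilon$-test has size at least $n^{-o(1)}\Phi$.*

Thus for $m=n$ the exponent of Hassin's test is optimal exactly when $\alpha\ge2$. Moreover, sparse graphs admit no tests of size $n^{\gamma}\,\mathrm{poly}(1/\epsilon)$ with $\gamma<8/5$.

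The closest earlier work is by Ashvinkumar, Bernstein and Karczmarz (2025). They obtained $\tilde O(n^2/\epsilon)$ on acyclic graphs, and a randomized $\tilde O((mn)^{4/5})$ bound for fixed $\epsilon$, which they extended to general graphs with both criteria approximated. Part (a) is their method with the dependence on $\epsilon$ tuned. Our main contribution is (b), which shows that their exponent $4/5$ is the best possible for programs. Ashvinkumar (2026) recently approximated both criteria in nearly linear time for fixed $\epsilon$, by a recursion that takes weighted averages. By (b), no program can match that bound.

We know of no earlier lower bound for these tests that exceeds $m/\epsilon$ by a power of $n$. The conditional bounds of Abboud et al. (2022) and Kociumaka and Polak (2023) concern exact solutions. Jukna (2014) studied incremental programs for the knapsack problem, and Jukna and Seiwert (2020) studied programs that approximate the objective over a fixed feasible set. Ajtai et al. (2022) and Wang (2024) showed that errors must accumulate when a deterministic counter reads its input in a fixed order. Our programs may combine arbitrary pieces of paths in any order.

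We prove (a) in §2. The hard network is built in §3, and §4 describes how a program represents its paths. In §5 we show that only a small share of the additions can serve a given sequence of vertices, and in §6 that many additions must serve it. These bounds are combined in §7.

## 2. Two smaller tests.

We use the following form of the dynamic program of Ashvinkumar, Bernstein and Karczmarz. It takes a source $s$, a limit $X$, and a step $\delta_e>0$ for each edge. Parallel edges are permitted.

**Procedure SCAN$(s,X,\delta)$.**

1. Set $F_s(y)=0$ for all $y\ge0$, and treat the other vertices $v$ in order.
2. For each edge $e=(u,v)$ and each multiple $x\in[0,X]$ of $\delta_e$, store $F_u(x)+t_e$ at $v$ under the key $x+c_e$.
3. Let $F_v(y)$ be the least value stored at $v$ under a key at most $y$, or $\infty$ if there is none.

The keys do not depend on the times, and Step 3 only needs prefix minima. Hence SCAN is a program of size $O(\sum_e(1+X/\delta_e))$. A finite $F_v(y)$ is the time of an $s$-$v$ path of length at most $y$. Also, $F_v(y)\le t(P)$ for every $s$-$v$ path with $c(P)+\delta(P)\le y\le X$.

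Take $X=(1+\epsilon)V$ and $\delta_{ij}=\epsilon V(j-i)/n$. Every path has $\delta(P)\le\epsilon V$, so we obtain a deterministic test of size $O(n^2\epsilon^{-1}\log n)$.

It remains to treat the case in which the first term of $\Phi$ is the smaller, that is, $m^4\le\epsilon n^6$. Put

$$h=\lceil (n^3/(m^2\epsilon^2))^{1/5}\rceil,\qquad B=\lceil\sqrt{nh}\,\rceil,\qquad \eta=\epsilon/(C\log n),$$

where $C$ is a large constant. The number rounded to give $h$ lies in $[1,n]$, so $h\le B\le n$. Add $\eta V/n$ to every length. Call the numbers $(1+\eta)^i\eta V/n\le2V$, $i\ge0$, *levels*.

**Block Algorithm.**

1. Cut the vertex order into $\lceil n/B\rceil$ blocks of at most $B$ vertices. From each block draw $\lceil(B/h)\ln 2n\rceil$ *hubs*, uniformly and independently.
2. For each hub $u$ and each $X=2^i\eta V/n\le4V$, $i\ge0$, apply SCAN from $u$ inside its block, with steps $\eta X/h$. For hubs $v$ of the block and levels $y\in(X/2,X]$, set $A(u,v,y)=F_v(y)$.
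3. Repeat $\lceil\log n\rceil$ times: for all hubs $u,u',v$ of a block and all levels $y,y'$, replace $A(u,v,y'')$ by its minimum with $A(u,u',y)+A(u',v,y')$. Here $y''$ is the least level at least $y+y'$, if one exists.
4. For hubs $u<v$ of a block and each level $y$, add an edge $(u,v)$ of length $y$ and time $A(u,v,y)$. Apply SCAN from vertex $1$ with $X=(1+\epsilon)V$, using steps $\eta VB/n$ on new edges and $\eta VB/(nh)$ on old ones. Output $F_n(X)$.

The left inequality of (1) always holds. Fix a path $P$ attaining $g(V)$. With probability at least $1/2$, every $h$ consecutive vertices of $P$ within one block include a hub. Step 2 then represents each piece between successive hubs of a block, with no increase in time and a factor $1+O(\eta)$ in length. Step 3 joins these pieces, losing a factor $1+\eta$ per round. So $P$ is represented by at most one new edge and $2h$ old edges per block. Their lengths and steps total $(1+O(\eta\log n))V\le X$, which gives the right inequality.

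Step 2 and the old edges in Step 4 cost $\tilde O(mB/\epsilon)$. Step 3 and the new edges cost $\tilde O(n^2/(h\epsilon)^2)$. Both amounts are $\tilde O((mn)^{4/5}\epsilon^{-6/5})$, proving (a).

## 3. A hard network.

Fix $\kappa>0$, and let $w,D,L,K$ be powers of two with

$$w,\ K,\ L/w\in[n^{\kappa},n^{1/\kappa}],\qquad 2\le D\le w.$$

Until the choice of parameters in §7 we put $\epsilon=1/K$. Constants may depend on $\kappa$, $n$ is large, and logarithms are binary. Let $U=2^\beta$ be the least power of two that is at least $2K(1+\log L)$. Put $N=\beta L$ and $\ell=\log w$.

The vertices occupy *positions* $0,\dots,N$. Position $0$ holds the source, position $N$ the sink, and every other position a copy of $\mathbb F_2^\ell$. *Layer* $p$ consists of the edges from position $p-1$ to position $p$. The source and the sink are joined to all vertices in the adjacent positions. For $1<p<N$, choose a subspace $\Gamma_p$ with $D$ elements that contains the unit vector with index $p\bmod\ell$. In layer $p$, join each $v$ to all of $v+\Gamma_p$. Any $\ell$ consecutive subspaces span $\mathbb F_2^\ell$.

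Group the layers into $L$ *stages* of $\beta$ consecutive layers. In the $j$th layer of a stage, $0\le j<\beta$, each connection consists of a *short* edge of length $1$ and a *long* edge of length $1+2^j$. The long edges of layer $N$ are omitted.

**THEOREM 2.** *For some $V$, every randomized weak $\epsilon$-test for this network has size at least*

$$n^{-o(1)}\min\{wDN^2K,\ w^4K^2\}.$$

Roughly, the first term is the cost of extending paths edge by edge, and the second is the cost of joining long pieces.

The parallel edges can be removed. Split each inner vertex into two copies, one receiving its short edges and one its long edges, and give both copies all its outgoing edges. The new graph has at most $2wN$ vertices and $4wDN$ edges. Identifying the times of the copies of each edge turns a test for it into a test for the original network.

We now define a random source-sink path $P$. Its sequence of vertices, called its *route*, is uniform: the vertex in position $1$ is uniform, and the increments are independent and uniform in the $\Gamma_p$. Independently of the route, for every dyadic interval $Q$ of stages draw an independent uniform $\xi_Q\in\{0,\dots,K-1\}$. In stage $i$, the path takes the long edges indicated by the binary digits of

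$$X_i=\sum_{Q\ni i}\xi_Q<U/2.$$

Thus $c(P)=N+\sum_iX_i\le NU$. Let $V$ be a most likely value of $c(P)$. The event $c(P)=V$ is independent of the route and has probability at least $1/(NU)$.

## 4. Derivations.

Consider a randomized weak test of size $S$. We may assume $S\le n^{O(1)}$. We use parse trees as in Jerrum and Snir (1982), and begin with reductions like those of Jukna and Seiwert (2020).

Replacing all finite constants by $0$ changes $F(t)$ into $\lim_{M\to\infty}F(Mt)/M\le F(t)$, which preserves both inequalities. The constants $0$ and $\infty$ can then be simplified away, except in programs with output identically $\infty$, which never satisfy the right inequality. Call the inputs and operations *gates*.

A *parse tree* has its nodes labelled by gates, with the output at the root. A sum node has a child for each operand, a minimum node has a child for one of its operands, and the leaves are edges. The output is the least total time of the leaves of a parse tree. We regard a node as lying *below* itself.

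Give time $1$ to the leaves of a parse tree and a sufficiently large time to all other edges. The left inequality of (1) yields:

$$\text{The leaves of every parse tree include a source-sink path of length at most }(1+\epsilon)V.\tag{2}$$

A *derivation* of a source-sink path $P$ is a parse tree with at most $(1+\epsilon)N$ leaves, all of them edges of $P$. Suppose $c(P)=V$, and give time $1$ to the edges of $P$ and $3N$ to the others. The right inequality shows that $P$ has a derivation with probability at least $1/2$ over the program. By averaging, we fix one program such that

$$\Pr[P\text{ has a derivation}\mid c(P)=V]\ge1/2.\tag{3}$$

By (2), every edge of $P$ occurs in a derivation of $P$. Call a layer *clean* if its edge occurs exactly once. There are at most $\epsilon N$ other layers, and they account for at most $2\epsilon N$ leaves. Attach each of them to the nearest preceding clean layer, or to the first clean layer if none precedes it.

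For a node $x$, let $I(x)$ consist of the clean layers whose leaves are below $x$, together with the layers attached to them. The root has all $N$ layers, and the set of an inner node is the disjoint union of the sets of its children. A *run* of a set of layers is a maximal interval in it.

We next associate vectors, with coordinates $0,\dots,N$, with gates and with sets. All norms are $\ell_1$ norms.

- For a gate $\gamma$, let $z(\gamma)_0$ be its value when $t_e=1-c_e/U$. For $p\ge1$, let $z(\gamma)_p$ be its value when the times are $1$ in layer $p$ and $0$ elsewhere. Write $z(x)$ for the vector of the label of $x$.
- For a set $I$ of layers, let $[I]$ have the indicator of $I$ in coordinates $1,\dots,N$. Its coordinate $0$ is the sum of $1-c_e/U$ over the edges of $P$ in these layers. Thus $\|[I]\|\le2|I|$.

The vector $z(\gamma)$ is fixed by the program, whereas $[I]$ depends on $P$.

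Define the *defect* of a leaf $x$ as $z(x)-[I(x)]$, that of a minimum node as its vector minus its child's, and that of a sum node as $0$. Let $E(x)$ be the sum of the norms of the defects below $x$. These defects add up to $z(x)-[I(x)]$. Hence, for $x$ below $y$,

$$\|z(x)-[I(x)]\|\le E(x),\qquad \|z(y)-z(x)-[I(y)\setminus I(x)]\|\le E(y)-E(x).\tag{4}$$

Also, at most $E(x)$ layers of $I(x)$ are not clean. If $c(P)=V$, then

$$E(\text{root})\le9\epsilon N.\tag{5}$$

Indeed, the leaves of clean layers contribute at most $2\epsilon N$, and the other leaves at most $4\epsilon N$. The defects of minimum nodes are nonpositive, so their norms total $\sum_{\text{leaves}}\|z(x)\|-\|z(\text{root})\|$. The sum is at most $2N-V/U+2\epsilon N$, and (2) gives $\|z(\text{root})\|\ge2N-(1+\epsilon)V/U$. The difference is at most $3\epsilon N$.

A *window* is an interval of positions within $1,\dots,N-1$. A node $x$ *changes* in a window if there are clean layers $i<j$, exactly one of them in $I(x)$, such that positions $i,\dots,j-1$ lie in the window. A derivation *on* a route is a derivation of any path with that route.

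**LEMMA 1.** *Fix disjoint windows $Z_1<\dots<Z_\rho$ and gates $\gamma_1,\dots,\gamma_\rho$. Let $w_i=w$ if $i=1$ or $\min Z_i-\max Z_{i-1}\ge\ell$, and $w_i=D$ otherwise. Consider the event that, for each $i$, some derivation on the route has a node labelled $\gamma_i$ that changes in $Z_i$. Its probability is at most $\prod_i1/w_i$.*

PROOF. Let $x$ and $\hat x$ be nodes with the same label in derivations of $P$ and $\hat P$, both changing in $Z$. Among the witnessing layers take $i\in I(\hat x)$, clean in the derivation of $\hat P$, and $j\notin I(x)$, clean in that of $P$. Replace the subtree at $\hat x$ by the subtree at $x$.

If $i=j$, the resulting parse tree has no leaf in that layer, contrary to (2). Otherwise its leaves in layer $i$ belong to $P$, and those in layer $j$ belong to $\hat P$. The path given by (2) must pass from one of these paths to the other between the two layers. So $P$ and $\hat P$ share a vertex in $Z$.

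We now average as in Katona (1972). Any two routes that qualify for $\gamma_i$ and $Z_i$ meet in $Z_i$, so their restrictions to $Z_i$ cannot differ by a nonzero translation. Given the route up to $\max Z_{i-1}$, the distribution of its restriction to $Z_i$ is invariant under translation by a subspace with at least $w_i$ elements. For $i=1$ this holds without conditioning. The restriction is therefore that of a qualifying route with conditional probability at most $1/w_i$. ∎

**LEMMA 2.** *There is $k=O(\log n)$ such that, with probability $1-o(1)$, every set $I(x)$ in every derivation on the route has at most $k$ runs.*

PROOF. Cut the layers into intervals of between $\ell$ and $2\ell$ layers. Make these, in order, the leaves of an auxiliary tree of constant depth $d$, with at most $dN$ inner vertices and at most $w^{1/4}$ children per vertex. Let $k=2\ell(3\rho)^d$ for a constant $\rho$.

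Suppose $I(x)$ has more than $k$ runs, and select a clean layer in each. Some vertex of the auxiliary tree has $3\rho$ children containing selected layers. Divide these children into consecutive triples. The interval spanned by the first two members of a triple contains two selected layers, and between them a clean layer outside $I(x)$. So $x$ changes in the window formed by the inner positions of this interval. The third members keep the $\rho$ windows at least $\ell$ apart.

There are at most $dNw^{\rho/2}$ such systems of windows and $n^{O(1)}$ gates. By Lemma 1 each combination has probability at most $w^{-\rho}$. A large $\rho$ gives the claim. ∎

## 5. Few additions serve a route.

Put

$$\Lambda=2^{\lceil\sqrt{\log n}\,\rceil},\qquad \theta=\frac1{4(1+\log N)^2},\qquad h=N/w.$$

The number $\Lambda$ outgrows every power of $\log n$, but is $n^{o(1)}$.

Name the children of a sum node $x$ so that $|I(x')|\ge|I(x'')|$. The *record* of $x$ is the ordered pair of labels of $x'$ and $x''$. There are at most $2S$ records. For powers of two $a\ge b\ge1$, say that $x$ has *type* $(a,b)$ if

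$$a\le|I(x')|<2a,\qquad b\le|I(x'')|<2b.$$

The type is *admissible* if $a>h/4$ and $b\le h/\theta$.

Consider the nodes of one type in a derivation. None lies below the child $x''$ of another, since $a+b\ge2b$. Hence the subtrees at the $x''$ are disjoint, and there are at most $N/b$ nodes.

Two incomparable nodes $x'$ cannot both lie below a third. So the nodes fall into at most $N/a$ *chains*, where $x$ and $y$ share a chain when $x'$ and $y'$ are comparable. Order each chain upwards. If $x$ precedes $y$, then $x$ is below $y'$, so $|I(y')|\ge|I(x')|+b$. A chain therefore has at most $a/b$ nodes. For $x$ and $y$ in different chains, the subtrees at their four children are disjoint.

Call a node $x$ of type $(a,b)$ *regular* if:

1. $I(x')$ and $I(x'')$ have at most $k$ runs each;
2. $E(x')\le\epsilon\Lambda a$ and $E(x'')\le\epsilon\Lambda b$;
3. layers $1$ and $N$ are outside $I(x'')$, and also outside $I(x')$ if $a\le N/\Lambda$.

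**LEMMA 3.** *Suppose $c(P)=V$ and the route satisfies the conclusion of Lemma 2. Then every derivation of $P$ has at least $\theta N/(2b)$ regular nodes of some admissible type $(a,b)$.*

PROOF. Sum $\min\{|I(x'')|,h\}$ over the sum nodes $x$ below a node $y$ that have $|I(x)|>h$. The result is at least $|I(y)|-h$. This follows by induction, distinguishing whether zero, one or two children have more than $h$ layers.

At the root the sum is at least $N/2$. So some type with $a>h/4$ has at least $\theta N/\min\{b,h\}$ nodes. It has at most $N/b$ nodes, which forces $b\le h/\theta$.

By (5), the bound on $E(x'')$ fails for at most $9N/(\Lambda b)$ nodes, and the bound on $E(x')$ fails in at most $9N/(\Lambda a)$ chains. Condition 3 excludes at most two nodes and, if $a\le N/\Lambda$, two chains. In all, at most $2+20N/(\Lambda b)$ nodes are excluded. This is $o(\theta N/b)$, since $\theta N/b\ge\theta^2w$. ∎

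For an admissible type, let $\mathcal R$ be the set of records of the regular nodes of this type in all derivations on the route. It depends on the route but not on the $\xi_Q$. Put

$$W_1=\begin{cases}w,&a\le N/\Lambda,\\1,&a>N/\Lambda,\end{cases}\qquad W_2=\begin{cases}w,&b\ge\Lambda,\\D,&b<\Lambda.\end{cases}$$

**LEMMA 4.** *A given record belongs to $\mathcal R$ with probability at most $1/(wW_1W_2)$.*

PROOF. Fix a regular node $\hat x$ of this type and record, in any derivation. Let $Y'$ and $Y''$ be longest runs of $I(\hat x')$ and $I(\hat x'')$. Let $x$ be any other such node, in any derivation. By (4), the sets $I(x'')$ and $I(\hat x'')$ differ in at most $2\epsilon\Lambda b$ layers. So all but $3\epsilon\Lambda b$ layers of $Y''$ are clean layers of $I(x'')$.

If $b<\Lambda$ there are no exceptions, and we let $H''$ be a single layer of $Y''$. If $b\ge\Lambda$, cut $Y''$ into three nearly equal parts and let $H''$ be the middle one. Each part has at least $b/(4k)>\max\{\ell,3\epsilon\Lambda b\}$ layers. In both cases $Y''$ contains a clean layer of $I(x'')$ at or before $\min H''$, and one at or after $\max H''$. Since $a\ge\Lambda$, the middle part $H'$ of $Y'$ has the same property for $I(x')$, and has at least $\ell$ layers.

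Suppose $a>N/\Lambda$. By condition 3, the first and last clean layers are outside $I(x'')$. So $x''$ changes in both $[1,\min H''-1]$ and $[\max H'',N-1]$.

Suppose $a\le N/\Lambda$. Now the first and last clean layers are outside $I(x)$. If $Y'$ precedes $Y''$, then $x'$ changes in $[1,\min H'-1]$ and in $[\max H',\min H''-1]$, while $x''$ changes in $[\max H'',N-1]$. The other order is symmetric.

These windows depend only on $\hat x$, so Lemma 1 gives the bound in both cases. ∎

## 6. Many additions are needed.

In this section the route and an admissible type are fixed. Hence $\mathcal R$ is fixed, and only the $\xi_Q$ are random. Let $s=2$ if $b\ge\Lambda$, and $s=1$ otherwise.

**LEMMA 5.** *Suppose that, with probability at least $n^{-O(1)}$, the path $P$ has length $V$ and has a derivation with at least $\theta N/(2b)$ regular nodes of type $(a,b)$. Then*

$$|\mathcal R|\ge n^{-o(1)}NaK^s/b^2.$$

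The proof rests on the fact that fixed vectors rarely predict the lengths of disjoint pieces of $P$.

**LEMMA 6.** *Fix vectors $z_1,\dots,z_p$ and numbers $\sigma\ge\Lambda$ and $\tau\ge\epsilon\sigma$. Say that the vectors fit if there are disjoint sets $\Delta_1,\dots,\Delta_p$, each with at least $\sigma$ layers and at most $3k$ runs, such that $\|z_i-[\Delta_i]\|\le\tau$ for all $i$. They fit with probability at most $(\tilde O(1)\,\tau/\sigma)^p$.*

PROOF. Fix sets $\Delta_i^0$ that witness a fit for some outcome. A witness $\Delta_i$ for any other outcome differs from $\Delta_i^0$ in at most $2\tau$ layers. So whenever the vectors fit, coordinate $0$ of $[\Delta_i^0]$ is within $3\tau$ of that of $z_i$. The length of $P$ in $\Delta_i^0$ then lies in a fixed interval of width $6\tau U$.

The longest run of $\Delta_i^0$ contains a dyadic interval $Q_i$ of at least $\sigma/(24k\beta)$ whole stages. Condition on all the variables except $\xi_{Q_1},\dots,\xi_{Q_p}$. The length of $P$ in $\Delta_i^0$ is now $|Q_i|\xi_{Q_i}$ plus a constant. The $p$ requirements are independent, and each has probability at most

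$$\frac{1+6\tau U/|Q_i|}{K}=\tilde O(\tau/\sigma).\qquad∎$$

PROOF OF LEMMA 5. We consider only derivations of paths of length $V$, and "node" now means a regular node of type $(a,b)$. Let $q=\lceil\log n\rceil$. Any probability of the form $n^{O(1)}(\tilde O(1)/\Lambda)^q$ is smaller than every fixed negative power of $n$, and we call it *negligible*.

The *distance* between two records is the norm of the difference of the vectors of their first gates. By (4), the records of nodes in different chains are at distance at least $2a-2\epsilon\Lambda a>a$.

**Short chains.** Suppose $a\le\Lambda^4b$. Then $b\ge\Lambda$ and $s=2$. A derivation as in the hypothesis has nodes in at least $\nu=\theta N/(2a)$ chains, and $\nu\ge\theta^2w/(2\Lambda^4)\ge2q$. Take one node from each. They supply at least $(\nu/2)^q$ ordered $q$-tuples of records whose $2q$ vectors fit with $\sigma=b$ and $\tau=\epsilon\Lambda^5b$. By Lemma 6 and Markov's inequality, this has probability at most

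$$(2|\mathcal R|/\nu)^q(\tilde O(1)\,\epsilon\Lambda^5)^{2q}.$$

This is negligible if $|\mathcal R|\le\nu K^2/\Lambda^{11}$. Hence $|\mathcal R|\ge n^{-o(1)}NK^2/a$, which suffices because $a/b\le\Lambda^4$.

**Long chains.** Suppose $a>\Lambda^4b$. Choose radii $r_0<\dots<r_f$, with $f=O(1)$, such that

$$r_0=\Lambda^3b,\qquad \Lambda^2\le r_{j+1}/r_j\le K,\qquad a/(20\Lambda^2)\le r_f\le a/20.$$

To do so, multiply by $K$ as long as possible, and then take one smaller step if needed. Put

$$M_0=K^s/\Lambda^7,\qquad M_{j+1}=M_j(r_{j+1}/r_j)^2/\Lambda^3.$$

A record, or a node with this record, is *$j$-rich* if at least $M_j$ members of $\mathcal R$ lie within distance $3r_j$ of it. We show that most nodes are $f$-rich.

For $r\le a$, cut each chain into *$r$-groups* according to the value of $\lfloor(|I(x')|+KE(x'))/r\rfloor$. By (5), there are at most $N/a+10N/r\le11N/r$ groups. If $x$ precedes $y$ in a group, then

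$$|I(y')|-|I(x')|+K\bigl(E(y')-E(x')\bigr)<r.\tag{6}$$

In particular $E(y')-E(x')<\epsilon r$, and by (4) their records are within distance $2r$.

*Claim A. Except with negligible probability, in every derivation, each $r_0$-group that contains a node that is not $0$-rich has fewer than $r_0/(\Lambda b)=\Lambda^2$ nodes.*

Fix a record that is not $0$-rich. All groups containing it draw their records from one fixed set of fewer than $M_0$ records. Suppose such a group has at least $\Lambda^2$ nodes. Taking every $(\Lambda+1)$th node, choose $x_0,\dots,x_q$.

The sets $I(x_i')\setminus I(x_{i-1})$, $1\le i\le q$, are disjoint. Each has at least $\Lambda b$ layers and at most $3k$ runs. By (4) and (6), their vectors are within $\epsilon r_0$ of

$$z(x_i')-z(x_{i-1}')-z(x_{i-1}'').$$

If $s=2$, use in addition the sets $I(x_{i-1}'')$. They are disjoint from each other and from the preceding sets, and their vectors are within $\epsilon r_0$ of $z(x_{i-1}'')$.

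Thus $sq$ vectors, determined by the $q+1$ records, fit with $\sigma=\max\{b,\Lambda\}$ and $\tau=\epsilon r_0$. The probability of this is at most

$$M_0^{q+1}(\tilde O(1)\,\epsilon\Lambda^3)^{sq}\le M_0(\tilde O(1)/\Lambda)^q.$$

Summing over the fixed record proves the claim.

*Claim B. Let $j<f$. Except with negligible probability, in every derivation, each $r_{j+1}$-group that contains a node that is not $(j+1)$-rich has fewer than $r_{j+1}/(\Lambda b)$ nodes that are $j$-rich.*

Write $r=r_j$ and $r_{j+1}=Rr$, and fix a record that is not $(j+1)$-rich. Among the $j$-rich records within distance $2Rr$ of it, choose a maximal set $\mathcal C$ of *centers* with pairwise distances greater than $6r$. The balls of radius $3r$ around the centers are disjoint and lie within distance $3Rr$ of the fixed record. Therefore

$$|\mathcal C|<M_{j+1}/M_j=R^2/\Lambda^3.$$

Suppose a group containing the fixed record has at least $Rr/(\Lambda b)$ nodes that are $j$-rich. Assign to each a center within distance $6r$. Keep every $\lceil14r/b\rceil$th of these nodes, so that at least $R/(15\Lambda)$ are kept. By (4) and (6), their records are at distance at least $14r-\epsilon Rr\ge13r$ from each other. Their centers are therefore distinct.

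From the kept nodes form $2q+1$ consecutive batches of

$$\lambda=\lfloor R/(15\Lambda(2q+1))\rfloor$$

nodes each. Choose $x_0,\dots,x_q$ from the first, third, and subsequent odd batches. The sets $I(x_i')\setminus I(x_{i-1}')$ are disjoint, and each has at least $\lambda r$ layers and at most $2k$ runs. Their vectors are within $12r+\epsilon Rr\le13r$ of the successive differences of the first vectors of the assigned centers.

We have found $\lambda^{q+1}$ distinct tuples of centers whose $q$ differences fit with $\sigma=\lambda r$ and $\tau=13r$. By Lemma 6 and Markov's inequality, this has probability at most

$$(|\mathcal C|/\lambda)^{q+1}(\tilde O(1)/\lambda)^q\le|\mathcal C|\,(\tilde O(1)/\Lambda)^q,$$

since $|\mathcal C|/\lambda^2=\tilde O(1/\Lambda)$. Summing over the fixed record proves the claim.

The event in the hypothesis of Lemma 5 is not negligible, so some derivation satisfies it and the conclusions of both claims. A node that is not $f$-rich either is not $0$-rich, or is $j$-rich but not $(j+1)$-rich for some $j$. There are thus at most $11(f+1)N/(\Lambda b)=o(\theta N/b)$ such nodes.

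Consequently at least $\theta N/(4b)$ nodes are $f$-rich, and they meet at least $\theta N/(4a)$ chains. Take one from each of these chains. The balls of radius $3r_f$ around their records are disjoint, and so

$$|\mathcal R|\ge\frac{\theta N}{4a}M_f=\frac{\theta N}{4a}\cdot\frac{K^s(r_f/r_0)^2}{\Lambda^{7+3f}}\ge n^{-o(1)}\frac{NaK^s}{b^2}.\qquad∎$$

## 7. The lower bound.

PROOF OF THEOREM 2. There are $O(\log^2n)$ types. By Lemmas 2 and 4 and Markov's inequality, with probability $1-o(1)$ the route satisfies the conclusion of Lemma 2 and has

$$|\mathcal R|\le\Lambda S/(wW_1W_2)$$

for every admissible type. By (3), one such route gives conditional probability at least $1/3$ that $P$ has a derivation. Fix this route. With probability at least $1/(3NU)$, the path has length $V$ and has a derivation. By Lemma 3, some admissible type satisfies the hypothesis of Lemma 5. Hence

$$S\ge n^{-o(1)}\,wW_1W_2\,NaK^s/b^2.$$

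Now $W_1a\ge\min\{wh/4,\,N/\Lambda\}=N/\Lambda$. If $b<\Lambda$, we obtain $S\ge n^{-o(1)}wDN^2K$. Otherwise we use $b\le h/\theta$ to obtain

$$S\ge n^{-o(1)}w^2N^2K^2/h^2=n^{-o(1)}w^4K^2.\qquad∎$$

PROOF OF THEOREM 1(b). Let $K$ be the largest power of two not exceeding $n^\alpha$. A weak $n^{-\alpha}$-test is also a weak $1/K$-test. Take $D=\Theta(n^d)$ and $w=\Theta(n^u)$, with $2\le D\le w$, where

$$0<u<1/2,\qquad 0\le d\le\min\{u,\mu-1\}.$$

Let $L$ be the largest power of two for which $2wN\le n$ and $4wDN\le m$. Then $N=\Theta(n/w)$, and the requirements of §3 hold for some $\kappa$. After the parallel edges are removed, Theorem 2 gives a lower bound with exponent

$$\min\{2+d-u+\alpha,\ 4u+2\alpha\}-o(1).$$

If $\alpha<2$, choose $d=\min\{\mu-1,(2-\alpha)/4\}$ and $u=(2+d-\alpha)/5$. These values meet the constraints, and both terms equal

$$\frac{8+4d+6\alpha}5=\min\Bigl\{\frac{4+4\mu+6\alpha}5,\ 2+\alpha\Bigr\},$$

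which is the exponent of $\Phi$. If $\alpha\ge2$, then $\Phi=n^{2+\alpha}$. Choosing $d=0$ gives the exponent $2+\alpha-u$, and $u$ may be arbitrarily small. ∎

## 8. Concluding remarks.

The factor $n-1$ enters Hassin's rounding only as a bound on the number of edges in a path. On the networks of §3 it can be replaced by $N$, and his test then has size $O(wDN^2K)$. For the parameters chosen in §7 this matches Theorem 2 up to a factor $n^{o(1)}$. On these networks, therefore, the factor paid for accumulated rounding errors is essentially unavoidable for programs, even with randomization and with slack in the time limit.

The lower bound does not cover algorithms that branch on the times or apply other operations to them. In particular, it applies to the test called by Hassin's partitioning scheme, but not to that scheme's selection of subpaths.

Two questions about programs remain open. Our proof needs $\epsilon$ to decrease with $n$, and does not determine the exponent for a fixed $\epsilon$. We also do not know whether deterministic programs attain the bound $(mn)^{4/5}\epsilon^{-6/5}$ on all acyclic graphs.

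## References

Abboud, A., Bringmann, K., Hermelin, D. and Shabtay, D. (2022). SETH-Based Lower Bounds for Subset Sum and Bicriteria Path. *ACM Trans. Algorithms* **18**. arXiv:1704.04546.

Ajtai, M., Braverman, V., Jayram, T. S., Silwal, S., Sun, A., Woodruff, D. P. and Zhou, S. (2022). The White-Box Adversarial Data Stream Model. arXiv:2204.09136.

Ashvinkumar, V. (2026). A Deterministic Near-Linear Time Approximation Algorithm for Restricted Shortest Paths in Directed Graphs. arXiv:2610.18337.

Ashvinkumar, V., Bernstein, A. and Karczmarz, A. (2025). Faster Approximation Algorithms for Restricted Shortest Paths in Directed Graphs. *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 5263–5277.

Ergun, F., Sinha, R. and Zhang, L. (2002). An Improved FPTAS for Restricted Shortest Path. *Inform. Process. Lett.* **83** 287–291.

Hassin, R. (1992). Approximation Schemes for the Restricted Shortest Path Problem. *Math. Oper. Res.* **17** 36–42.

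Jerrum, M. and Snir, M. (1982). Some Exact Complexity Results for Straight-Line Computations over Semirings. *J. Assoc. Comput. Mach.* **29** 874–897.

Jukna, S. (2014). Limitations of Incremental Dynamic Programming. *Algorithmica* **69** 461–492.

Jukna, S. and Seiwert, H. (2020). Approximation Limitations of Pure Dynamic Programming. *SIAM J. Comput.* **49**. arXiv:2012.12831.

Katona, G. O. H. (1972). A Simple Proof of the Erdős–Chao Ko–Rado Theorem. *J. Combin. Theory Ser. B* **13** 183–184.

Kociumaka, T. and Polak, A. (2023). Bellman–Ford Is Optimal for Shortest Hop-Bounded Paths. *Proc. European Sympos. Algorithms*. arXiv:2211.07325.

Lorenz, D. H. and Raz, D. (2001). A Simple Efficient Approximation Scheme for the Restricted Shortest Path Problem. *Oper. Res. Lett.* **28** 213–219.

Wang, Y. (2024). Tight Streaming Lower Bounds for Deterministic Approximate Counting. arXiv:2406.12149.
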